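# Small-Loss Regret at a Computational Complexity Nearly Linear in the Effective Dimension for Online Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel online gradient descent has the small-loss regret $O(\sqrt{L(f)}+1)$, but its space and per-round time are linear in the horizon $T$. Li and Liao (2023) asked whether this regret is attainable at a sublinear cost. They obtained a cost of $O(T^{4/p})$ when the eigenvalues of the kernel matrix decay polynomially with degree $p>4$. This paper determines the optimal cost up to polylogarithmic factors.

We give an algorithm, ADA-CH, that keeps the small-loss regret while its space and per-round time are both nearly linear in the effective dimension. It needs no assumption on the eigenvalues, and its guarantees hold with high probability against adaptive adversaries. Under polynomial decay its cost is $\tilde O(T^{1/p})$, which is sublinear for every $p>1$. We prove matching lower bounds on stored examples, kernel evaluations and memory. More generally, at any budget $B=O(T^{1/p})$, the optimal regret of black-box kernel algorithms is $\sqrt{TB^{-p}L(f)}+TB^{-p}$, up to polylogarithmic factors in $B$.

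## 1 Introduction

Online kernel regression is played over $T$ rounds in a reproducing kernel Hilbert space $\mathcal H$. In round $t$ the learner receives an instance $\mathbf x_t$, predicts $f_t(\mathbf x_t)$, and then observes $y_t$. It competes with the ball $\mathbb H=\{f\in\mathcal H:\|f\|\le U\}$ through the regret

$$\mathrm{Reg}(f)=\sum_{t=1}^T\ell(f_t(\mathbf x_t),y_t)-L(f),\qquad L(f)=\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).$$

By *computational complexity* we mean the larger of the space and the per-round time. This section suppresses the dependence on $U$ and on the input dimension.

For the square loss, kernel online gradient descent (KOGD) has a regret of $O(\sqrt{L(f)}+1)$ (Srebro et al., 2010). It stores every example, so its complexity is $O(T)$. The random-feature algorithm FOGD (Lu et al., 2016) is known to reach this bound only with $\Omega(T)$ features.

Li and Liao (2023) proposed AOGD-ALD, which projects gradients onto a basis chosen by the approximate linear dependence (ALD) condition of Engel et al. (2004). If the eigenvalues of the kernel matrix satisfy $\lambda_i=O(Ti^{-p})$, the basis has $O(T^{2/p})$ elements. Maintaining the inverse of its kernel matrix raises the complexity to $O(T^{4/p})$. For $p\le4$, this gives no improvement over KOGD.

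A cost quadratic in the basis size is common to projection methods (Calandriello et al., 2017a; Jézéquel et al., 2019; Rokhlin and Karapetyants, 2026). Even a basis as small as the effective dimension $\mathrm d_{\rm eff}(1)=O(T^{1/p})$ would then give no saving for $p\le2$. This leads to the following question.

*What is the computational complexity of the small-loss regret? In particular, can space and time both be linear in the effective dimension?*

### 1.1 Main Results

The algorithm ADA-CH has a parameter $\mu\in[1,T]$. For every normalized kernel, with high probability,

$$\forall f\in\mathbb H,\quad \mathrm{Reg}(f)=O\big(\sqrt{\mu L(f)}+\mu\big),\qquad\text{at a complexity of }\tilde O(\mathrm d_{\rm eff}(\mu)).$$

Here $\mathrm d_{\rm eff}(\mu)$ is the effective dimension of the sequence that actually occurs, and the algorithm does not need to know it. The adversary may observe the entire state of the learner. A corresponding bound holds for every convex loss with bounded derivatives.

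The choice $\mu=1$ gives the regret of KOGD with no additional logarithmic factor. Under polynomial decay, the resulting complexity $\tilde O(T^{1/p})$ is optimal. Larger values of $\mu$ give the optimal regret at smaller budgets, for every value of $L(f)$.

| Algorithm | Computational complexity | #Buffer | Sublinear when |
|---|---|---|---|
| KOGD | $O(T)$ | $T$ | never |
| AOGD-ALD | $O(\min\{T^{4/p},T\})$ | $O(T^{2/p})$ if $p>4$ | $p>4$ |
| **ADA-CH** | $\tilde O(T^{1/p})$ | $\tilde O(T^{1/p})$ | $p>1$ |
| **Lower bound** (Theorem 4.4) | $\Omega(T^{1/p})$ | $\Omega(T^{1/p})$ | only if $p>1$ |

*Table 1. The cost of a regret of $O(\sqrt{L(f)}+1)$ when $\lambda_i=O(Ti^{-p})$.*

### 1.2 Technical Contributions

The first contribution is a compression step that we call *compensated halving* (CH). It deletes or doubles examples of low leverage according to fair coins. It then cancels most of the resulting noise by changing the coefficients of the other examples. The remaining error is as small as that of a Nyström projection, and its distribution is exactly symmetric.

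This symmetry is what reduces the running time. Suppose that the stream is compressed in blocks of length $W$. Biased errors can add linearly across blocks, so the usual analysis needs a ridge parameter of $\mu W/T$ in each block. Coordinate descent then takes about $T/\mu$ steps per block. Symmetric errors add in squares, so every block can use the ridge parameter $\mu$. Then $\tilde O(W)$ steps suffice, and no matrix is stored.

The second contribution is a bound on the effective dimension of the reweighted buffers against an adaptive adversary. It uses a randomized form of the ALD condition, which appears only in the analysis.

Several ingredients come from earlier work:

- The block structure is merge-and-reduce (Bentley and Saxe, 1980).
- Unbiased halving is used for quantile summaries (Agarwal et al., 2012) and distribution compression (Shetty et al., 2022).
- Halving and merging by leverage scores appear in Cohen et al. (2015), Musco and Musco (2017) and Calandriello et al. (2017b).
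- In budgeted learning, projection (Orabona et al., 2008) and unbiased removal (Zhao et al., 2012) have been used separately.

## 2 Preliminary and Problem Setting

Let $\kappa$ be a positive semidefinite kernel with $\kappa(\mathbf x,\mathbf x)=1$, and let $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$. For $\psi\in\mathcal H$, we write $\psi\psi^\top$ for the operator $f\mapsto\langle\psi,f\rangle\psi$. A *sign* is a uniform random element of $\{-1,1\}$.

Fix $T\ge2$, $\delta\in(0,1)$ and $\mu\in[1,T]$, and set

$$\Lambda=\lceil100\ln(T/\delta)\rceil,\qquad\theta=\frac1{144\Lambda^3},\qquad m=\frac{16\Lambda}\theta .$$

Since $\Lambda\ge70$ and $e^{\Lambda/2}\ge(T/\delta)^{50}$, these values satisfy

$$\max\{m,\,3T+8\}\le e^{\Lambda/2},\qquad\sqrt T e^{-\Lambda}\le\theta/16,\qquad4\log_2T\le\Lambda/16.\tag{1}$$

The notation $\tilde O$ hides powers of $\Lambda$.

### 2.1 Effective Dimension

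Let $\mathbf K_T$ be the kernel matrix of $\mathbf x_1,\dots,\mathbf x_T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_T$. Define

$$\mathrm d_{\rm eff}(\mu)=\sum_i\frac{\lambda_i}{\lambda_i+\mu},\qquad\Gamma=\ln\det(\mathbf I+\mathbf K_T/\mu).$$

The eigenvalues sum to $T$, and $\frac x{1+x}\le\ln(1+x)\le\frac x{1+x}(1+\ln(1+x))$ for $x\ge0$. Hence

$$\tfrac12\le\mathrm d_{\rm eff}(\mu)\le\Gamma\le(1+\ln(1+T))\,\mathrm d_{\rm eff}(\mu).\tag{2}$$

The eigenvalues *decay polynomially with degree $p\ge1$* if $\lambda_i\le R_0i^{-p}$ with $R_0=\Theta(T)$. In this case $\mathrm d_{\rm eff}(\mu)=O((T/\mu)^{1/p})$. For $p>1$ this follows by summing $\min\{1,R_0i^{-p}/\mu\}$, and for $p=1$ from $\mathrm d_{\rm eff}(\mu)\le T/\mu$.

### 2.2 Online Kernel Regression

The loss $\ell(\cdot,y)$ is convex, with subgradients bounded by $M$ on $[-U,U]$. For the square loss we assume $|y_t|\le U$, so that $M=4U$.

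The adversary is *adaptive*: each of its moves may depend on everything that has happened, including the learner's past random choices.

An arithmetic operation or a random draw takes unit time, and a real number takes unit space. Evaluating $\kappa$ or storing an instance costs $O(d)$, where $d$ is the input dimension.

## 3 Approximating Kernel Expansions

This section shows how to maintain a short approximation of $\sum_{s\le t}a_s\phi(\mathbf x_s)$ as the pairs $(\mathbf x_s,a_s)$ arrive.

### 3.1 Weighted Buffers

A *buffer* is a list $S=\{(\mathbf z_i,a_i,w_i)\}_{i=1}^n$ of instances, coefficients and integer weights $w_i\ge1$. Put $\psi_i=\sqrt{w_i}\,\phi(\mathbf z_i)$ and $b_i=a_i/\sqrt{w_i}$. The function, energy and weight of $S$ are

$$u(S)=\sum_ia_i\phi(\mathbf z_i)=\sum_ib_i\psi_i,\qquad\mathcal E=\sum_ib_i^2,\qquad W=\sum_iw_i.$$

All three are additive when buffers are concatenated.

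Let $\bar{\mathbf K}=(\langle\psi_i,\psi_j\rangle)_{i,j}$ and $C=\sum_i\psi_i\psi_i^\top$. The ridge leverage scores and the effective dimension of $S$ are

$$\tau_i=\big[\bar{\mathbf K}(\bar{\mathbf K}+\mu\mathbf I)^{-1}\big]_{ii}=\langle\psi_i,(C+\mu I)^{-1}\psi_i\rangle,\qquad\rho(S)=\sum_i\tau_i.$$

Entries of $\bar{\mathbf K}$ are recomputed whenever they are needed.

### 3.2 Algorithm

Linear systems are solved by randomized coordinate descent (Leventhal and Lewis, 2010).

> **Algorithm 1: Solve$(J,\mathbf r)$**, for $J\subseteq[n]$ and $\mathbf r\in\mathbb R^J$
>
> 1. Let $\mathbf H=\bar{\mathbf K}_{JJ}+\mu\mathbf I$ (not stored) and $\mathbf c=\mathbf 0$. If $J$ is empty, return.
> 2. Repeat $6W\Lambda$ times: draw $j\in J$ with probability $H_{jj}/\operatorname{tr}\mathbf H$, and add $(r_j-(\mathbf H\mathbf c)_j)/H_{jj}$ to $c_j$.
> 3. Return $\mathbf c$.

Compensated halving first estimates the leverage scores with the diagonal estimator of Bekas et al. (2007).

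> **Algorithm 2: CH$(S)$**
>
> 1. For $k=1,\dots,m$, draw a vector $\boldsymbol\xi^k$ of $n$ independent signs and compute $\mathbf c^k=\mathrm{Solve}([n],\boldsymbol\xi^k)$. Accumulate $\hat\tau_i=\frac1m\sum_k(1-\mu\xi_i^kc_i^k)$.
> 2. Let $I_0=\{i:\hat\tau_i\le3\theta/8,\ b_i^2\le\theta\mathcal E,\ w_i\le\theta W\}$.
> 3. Put each $i\in I_0$ into $I$ independently with probability $1/2$. Let $J=[n]\setminus I$.
> 4. Draw independent signs $(s_i)_{i\in I}$, and let $v=\sum_{i\in I}s_ib_i\psi_i$.
> 5. Compute $\mathbf c=\mathrm{Solve}\big(J,(\langle\psi_j,v\rangle)_{j\in J}\big)$, and let $h=v-\sum_{j\in J}c_j\psi_j$.
> 6. Draw a sign $\sigma$. For $i\in I$, double $a_i$ and $w_i$ if $\sigma s_i=1$, and delete the entry otherwise. For $j\in J$, subtract $\sigma\sqrt{w_j}\,c_j$ from $a_j$.

Step 6 changes $u(S)$ by exactly $\sigma h$. Since $\sigma$ is drawn after $h$ is determined, this change is symmetric whatever the accuracy of the solver.

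> **Algorithm 3: Insert$(\mathbf x_t,a_t)$**
>
> 1. Create the buffer $\{(\mathbf x_t,a_t,1)\}$ at level $0$.
> 2. While two buffers have the same level $j$: concatenate them, apply CH four times, and give the result level $j+1$.

A buffer of level $j$ represents a block of $2^j$ consecutive rounds. There are fewer than $4T$ calls of CH. At most $4\log_2T$ of them occur in any one round, and at most $4\log_2T$ act on blocks containing any given round.

Let $u_{t+1}$ be the sum of $u(S)$ over all buffers after round $t$, with $u_1=0$. We also maintain the value of this function at every stored instance. Its norm can then be computed in time linear in the number of stored instances.

### 3.3 Theoretical Analysis

The first lemma describes a single call of CH.

**Lemma 3.1.** *Let $S$ have $n\le T$ entries and weight $W\le2T$. Then CH$(S)$ takes $O(dnW\Lambda^5)$ time and $O(n)$ additional space. With probability at least $1-2e^{-\Lambda/2}$, the output has size $n'$, energy $\mathcal E'$ and weight $W'$ such that*

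1. $\|h\|^2\le\mu\mathcal E/(16\Lambda^2)$;
2. $\mathcal E'\le(1+1/\Lambda)\mathcal E$ *and* $W'\le(1+1/\Lambda)W$;
3. $n'\le\frac45n+(2\rho(S)+1)/\theta$.

To use the third claim, we must bound $\rho(S)$. For $Q\subseteq[T]$, define the ALD errors

$$\alpha_t^Q=\operatorname{dist}^2\big(\phi(\mathbf x_t),\ \operatorname{span}\{\phi(\mathbf x_s):s\in Q,\ s\le t\}\big).$$

For fixed $Q$, the number $\alpha_t^Q$ depends only on $\mathbf x_1,\dots,\mathbf x_t$. This permits a martingale argument even though the sequence is adaptive.

**Lemma 3.2.** *For every sequence of instances there is a set $Q\subseteq[T]$ with $|Q|+\mu^{-1}\sum_t\alpha_t^Q\le3\Gamma$.*

**Lemma 3.3.** *Against any adaptive adversary, with probability at least $1-e^{1-\Lambda}$, every buffer that occurs satisfies $\rho(S)\le\Lambda(6\Gamma+1)$.*

Let $\sigma_kh_k$ be the change made by the $k$-th call of CH, and let $t(k)$ be the round of that call.

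**Theorem 3.4.** *Let the pairs $(\mathbf x_t,a_t)$ be chosen adaptively with $|a_t|\le M$, and let $G_t=\sum_{s\le t}a_s^2$. With probability at least $1-\delta/2$, for all $t\le T$,*

$$\sum_{k:\,t(k)\le t}\|h_k\|^2\le\frac{\mu G_t}{8\Lambda},\tag{3}$$

$$\Big\|u_{t+1}-\sum_{s\le t}a_s\phi(\mathbf x_s)\Big\|\le\sqrt{\mu(M^2+G_t)/2}.\tag{4}$$

*On the same event, at most $O(\Lambda^5\Gamma)$ instances are stored, the space is $O(d\Lambda^5\Gamma)$, and the average per-round time is $O(d\Lambda^{10}\Gamma)$.*

**Remark 3.5.** The time bound can be made to hold in every round. Spread the four calls for a block of level $j$ evenly over the $2^j$ rounds that follow the completion of its two halves. Keep using the old buffer until $\sigma$ is drawn. The values of a pending $h$ at the stored instances are computed in the same gradual way, and its value at a new instance is computed on arrival.

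Each level then has at most one buffer in progress and one waiting. The proofs still apply, because every $\sigma$ is fresh and at most $4\log_2T$ calls finish in one round.

## 4 Approximating KOGD

### 4.1 Algorithm

We use the dual averaging form of gradient descent (Nesterov, 2009), and store the sum of the gradients with Algorithm 3. The result is ADA-CH (Approximate Dual Averaging by Compensated Halving).

> **Algorithm 4: ADA-CH**
>
> Set $u_1=0$ and $G_0=0$. For $t=1,\dots,T$:
>
> 1. Let $\eta_t=U\big/\big(2\sqrt{\mu(M^2+G_{t-1})}\big)$ and $f_t=\min\{\eta_t,\,U/\|u_t\|\}\,u_t$.
> 2. Receive $\mathbf x_t$, predict $f_t(\mathbf x_t)$, and receive $y_t$.
> 3. Take $g_t\in\partial\ell(f_t(\mathbf x_t),y_t)$ and set $G_t=G_{t-1}+g_t^2$.
> 4. Call Insert$(\mathbf x_t,-g_t)$ to obtain $u_{t+1}$.

### 4.2 Regret Bound

**Theorem 4.1.** *For every normalized kernel, every loss as in Section 2.2 and every adaptive adversary, with probability at least $1-\delta$, ADA-CH satisfies*

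$$\forall f\in\mathbb H,\qquad\mathrm{Reg}(f)\le5U\sqrt{\mu\Big(M^2+\sum_{t=1}^Tg_t^2\Big)},$$

*and its space and average per-round time are $\tilde O(d\cdot\mathrm d_{\rm eff}(\mu))$.*

**Corollary 4.2.** *For the square loss, on the same event,*

$$\forall f\in\mathbb H,\qquad\mathrm{Reg}(f)\le10U\sqrt{\mu L(f)}+120\mu U^2.$$

Substituting the bound on $\mathrm d_{\rm eff}(\mu)$ from Section 2.1 gives the following trade-off.

**Corollary 4.3.** *Suppose that the eigenvalues decay polynomially with degree $p\ge1$. Let $1\le B\le T^{1/p}$ and $\mu=TB^{-p}$. For the square loss, with probability at least $1-\delta$, the complexity of ADA-CH is $\tilde O(dB)$ and*

$$\forall f\in\mathbb H,\qquad\mathrm{Reg}(f)=O\Big(U\sqrt{TB^{-p}L(f)}+U^2TB^{-p}\Big).$$

*In particular, a complexity of $\tilde O(dT^{1/p})$ suffices for a regret of $O(U\sqrt{L(f)}+U^2)$.*

### 4.3 Lower Bounds

Call a learner *black-box* if it accesses instances only by evaluating $\kappa$ among the current instance and those it has stored. Its other computation and memory are unrestricted. KOGD, AOGD-ALD and ADA-CH are black-box learners.

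**Theorem 4.4.** *Consider the square loss with $U=1$. Let $p\ge1$, let $B$ be a positive integer with $24B\le T$, and let $\mu_B=T(24B)^{-p}/5$. There is a normalized kernel for which the following claims hold, including for randomized learners. In each claim, every sequence generated satisfies $\lambda_i\le Ti^{-p}$ for all $i$.*

1. *Suppose that a black-box learner stores at most $B$ instances. For every $L\in[0,T/4]$, an adaptive adversary ensures $L(f)=L$ and $\mathbb E\,\mathrm{Reg}(f)\ge2\sqrt{\mu_BL}+\mu_B$ for some $f\in\mathbb H$.*
2. *Suppose that a black-box learner makes at most $BT$ kernel evaluations in expectation. An oblivious adversary ensures $L(f)=0$ and $\mathbb E\,\mathrm{Reg}(f)\ge\mu_B/8$ for some $f\in\mathbb H$.*
3. *Suppose that an arbitrary learner keeps at most $B$ bits between rounds. An oblivious adversary ensures $L(f)=0$ and $\mathbb E\,\mathrm{Reg}(f)\ge\mu_B/4$ for some $f\in\mathbb H$.*

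Thus a guarantee of $O(\sqrt{L(f)}+1)$ forces $B=\Omega(T^{1/p})$ for each of the three resources. The first claim also matches Corollary 4.3 across budgets and loss levels.

To compare the bounds in expectation, run ADA-CH with $\delta=1/T$, and predict zero from the moment it exceeds its cost bound. The cost bound then holds surely, and the failure event adds $O(1)$ to the expected regret.

### 4.4 Comparison with Previous Results

AOGD-ALD has a complexity of $O(\min\{dT^{2/p}+T^{4/p},dT\})$. ADA-CH reduces the exponent from $4/p$ to $1/p$ and covers the whole range $1<p\le4$ that was left open. At $p=1$, Theorem 4.4 rules out a sublinear complexity. Polynomial decay is not needed for the upper bound: for fixed $d$ and $\delta=1/T$, the complexity is $o(T)$ whenever $\mathrm d_{\rm eff}(1)\le T/\ln^{12}T$.

Leverage score sampling also finds a basis of size $\tilde O(\mathrm d_{\rm eff})$. However, the algorithms of Musco and Musco (2017) and Calandriello et al. (2017a,b) spend time at least quadratic in this size per example. We know of no earlier algorithm with the small-loss bound whose space and time are both nearly linear in the effective dimension.

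AOGD-ALD keeps two advantages. It is deterministic, and under exponential decay its $O(\ln^2T)$ complexity is smaller than our polylogarithmic overhead.

## 5 Conclusion

The small-loss regret of KOGD can be kept with space and time nearly linear in the effective dimension, for every normalized kernel and against adaptive adversaries. Under polynomial decay the optimal complexity is $\tilde\Theta(T^{1/p})$. This settles the first question of Li and Liao (2023). Their second question, on second-order regret, is not treated here.

The logarithmic factors in our complexity bounds are large, and we make no empirical claim. It remains open whether a deterministic algorithm can attain the same time and space.

## A Technical Lemmas

The first lemma is a form of the inequality of Pinelis (1994).

**Lemma A.1.** *Let $h_1,h_2,\dots$ be random vectors in a Hilbert space. Suppose that each $\sigma_k$ is a sign independent of $h_1,\sigma_1,\dots,h_{k-1},\sigma_{k-1},h_k$. Fix $V\ge0$. With probability at least $1-2e^{-\Lambda}$, every $n$ with $\sum_{k\le n}\|h_k\|^2\le V$ satisfies $\|\sum_{k\le n}\sigma_kh_k\|\le\sqrt{2\Lambda V}$.*

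*Proof.* Assume $V>0$. The function $s\mapsto\cosh\sqrt s$ is convex. Hence, for fixed $\|x\|$ and $\|y\|$, the sum $\cosh\|x+y\|+\cosh\|x-y\|$ is largest when $x$ and $y$ are collinear. This gives

$$\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\|\le e^{\|y\|^2/2}\cosh\|x\|.$$

Therefore

$$\cosh\Big(\beta\Big\|\sum_{k\le n}\sigma_kh_k\Big\|\Big)\exp\Big(-\frac{\beta^2}2\sum_{k\le n}\|h_k\|^2\Big)$$

is a nonnegative supermartingale starting at $1$. Take $\beta=\sqrt{2\Lambda/V}$. If the claim fails at some $n$, the supermartingale exceeds $e^\Lambda/2$. By the maximal inequality, this has probability at most $2e^{-\Lambda}$. ∎

**Lemma A.2** (Tropp, 2012). *For fixed symmetric $n\times n$ matrices $X_i$, independent signs $\epsilon_i$ and $x>0$,*

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_i\epsilon_iX_i\Big)\ge x\Big]\le n\exp\Big(-\frac{x^2}{2\|\sum_iX_i^2\|}\Big).$$

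**Lemma A.3.** *Let $\mathbf c^*=\mathbf H^{-1}\mathbf r$ and $\|\mathbf c\|_{\mathbf H}^2=\mathbf c^\top\mathbf H\mathbf c$. With probability at least $1-e^{-\Lambda}$, the output of Algorithm 1 satisfies $\|\mathbf c-\mathbf c^*\|_{\mathbf H}\le e^{-\Lambda}\|\mathbf c^*\|_{\mathbf H}$.*

*Proof.* We follow Leventhal and Lewis (2010). A step on coordinate $j$ decreases $\|\mathbf c-\mathbf c^*\|_{\mathbf H}^2$ by $(\mathbf H(\mathbf c-\mathbf c^*))_j^2/H_{jj}$. The expected decrease is

$$\frac{\|\mathbf H(\mathbf c-\mathbf c^*)\|_2^2}{\operatorname{tr}\mathbf H}\ge\frac{\mu}{W+n\mu}\|\mathbf c-\mathbf c^*\|_{\mathbf H}^2\ge\frac{\|\mathbf c-\mathbf c^*\|_{\mathbf H}^2}{2W},$$

since $\mu\ge1$ and $n\le W$. After $6W\Lambda$ steps, the expected squared error is at most $e^{-3\Lambda}\|\mathbf c^*\|_{\mathbf H}^2$. Markov's inequality completes the proof. ∎

## B Proof of Lemma 3.1

**Cost.** There are $m+1=O(\Lambda^4)$ calls of Solve. Each has $6W\Lambda$ steps, and each step takes $O(dn)$ time. The right-hand side in Step 5 takes $O(dn^2)=O(dnW)$ time. The vectors $\boldsymbol\xi^k$ are processed one at a time, so the additional space is $O(n)$.

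**Leverage scores.** Let $\mathbf H=\bar{\mathbf K}+\mu\mathbf I$ and $\mathbf P=\mathbf I-\mu\mathbf H^{-1}$. Then $P_{ii}=\tau_i$. Since $\mathbf P^2\preceq\mathbf P$, we also have $\sum_jP_{ij}^2\le\tau_i$. With exact solves, Step 1 would return

$$\tau_i+\frac1m\sum_{k=1}^m\sum_{j\ne i}P_{ij}\xi_i^k\xi_j^k.$$

For fixed $i$, the products $\xi_i^k\xi_j^k$ are independent signs. By Lemma A.1, except with probability $2ne^{-\Lambda}$, the second term has absolute value at most

$$\sqrt{2\Lambda\tau_i/m}\le\tau_i/2+\Lambda/m=\tau_i/2+\theta/16\qquad\text{for all }i.$$

Each exact solution satisfies $\|\mathbf c^*\|_{\mathbf H}^2\le n/\mu$. By Lemma A.3 and (1), except with probability $me^{-\Lambda}$, all $m$ solves satisfy

$$\mu\|\mathbf c-\mathbf c^*\|_2\le\sqrt\mu\,\|\mathbf c-\mathbf c^*\|_{\mathbf H}\le\sqrt n\,e^{-\Lambda}\le\theta/16.$$

Thus $|\hat\tau_i-\tau_i|\le\tau_i/2+\theta/8$. It follows that $\tau_i\le\theta$ for $i\in I_0$, and that $\hat\tau_i>3\theta/8$ implies $\tau_i>\theta/6$. Each of the other two tests in Step 2 excludes at most $1/\theta$ indices. Hence

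$$n-|I_0|\le(6\rho(S)+2)/\theta.\tag{5}$$

**The set $J$.** Let $A=C+\mu I$ and $X_i=A^{-1/2}\psi_i\psi_i^\top A^{-1/2}$, viewed as operators on the span of $\psi_1,\dots,\psi_n$. Then $\sum_iX_i\preceq I$ and

$$\sum_{i\in I_0}X_i^2=\sum_{i\in I_0}\tau_iX_i\preceq\theta I.$$

We can write $\sum_{i\in I}X_i=\frac12\sum_{i\in I_0}(1+\epsilon_i)X_i$ with independent signs $\epsilon_i$. By Lemma A.2 with $x=1/2$, this sum has norm at most $3/4$, except with probability $ne^{-1/(8\theta)}\le ne^{-\Lambda}$. Consequently,

$$A_J:=\mu I+\sum_{j\in J}\psi_j\psi_j^\top\succeq A/4.$$

**The error.** Since $\sum_{i\in I}\|b_iA^{-1/2}\psi_i\|^2=\sum_{i\in I}b_i^2\tau_i\le\theta\mathcal E$, Lemma A.1 gives $\|A^{-1/2}v\|^2\le2\Lambda\theta\mathcal E$, except with probability $2e^{-\Lambda}$. Consider

$$F(\mathbf c)=\Big\|v-\sum_{j\in J}c_j\psi_j\Big\|^2+\mu\|\mathbf c\|_2^2.$$

Its minimizer $\mathbf c^*$ is the exact solution of the system in Step 5, and

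$$F(\mathbf c^*)=\mu\langle v,A_J^{-1}v\rangle\le8\Lambda\theta\mu\mathcal E.$$

Now let $\mathbf H$ denote the matrix of that system. Then $F(\mathbf c)=F(\mathbf c^*)+\|\mathbf c-\mathbf c^*\|_{\mathbf H}^2$. In particular,

$$\|\mathbf c^*\|_{\mathbf H}^2\le F(\mathbf 0)=\|v\|^2\le\mathcal EW,$$

where the last step is the Cauchy–Schwarz inequality. By Lemma A.3 and (1), except with probability $e^{-\Lambda}$,

$$\|h\|^2+\mu\|\mathbf c\|_2^2=F(\mathbf c)\le8\Lambda\theta\mu\mathcal E+2Te^{-2\Lambda}\mathcal E\le9\Lambda\theta\mu\mathcal E=\frac{\mu\mathcal E}{16\Lambda^2}.$$

This proves the first claim. It also gives $\|\mathbf c\|_2\le\sqrt{\mathcal E}/(4\Lambda)$.

**Energy and weight.** By Step 2, $\sum_{i\in I}b_i^4\le\theta\mathcal E^2$ and $\sum_{i\in I}w_i^2\le\theta W^2$. Note that $\sqrt{2\Lambda\theta}\le1/(8\Lambda)$. By Lemma A.1, except with probability $4e^{-\Lambda}$,

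$$\Big|\sum_{i\in I}s_ib_i^2\Big|\le\frac{\mathcal E}{8\Lambda},\qquad\Big|\sum_{i\in I}s_iw_i\Big|\le\frac W{8\Lambda}.$$

The second inequality bounds $W'-W=\sigma\sum_{i\in I}s_iw_i$. The first gives

$$\mathcal E'=\sum_{i\in I}(1+\sigma s_i)b_i^2+\sum_{j\in J}(b_j-\sigma c_j)^2\le\mathcal E\Big(1+\frac1{8\Lambda}+\frac1{2\Lambda}+\frac1{16\Lambda^2}\Big).$$

This proves the second claim.

**Size.** Each index in $I_0$ is deleted independently with probability $1/4$. By Hoeffding's inequality, except with probability $e^{-\Lambda}$, the number deleted is at least

$$|I_0|/4-\sqrt{\Lambda|I_0|/2}\ge|I_0|/5-5\Lambda/2.$$

Together with (5), this proves the third claim.

The failure probabilities sum to at most $(m+3n+8)e^{-\Lambda}$, which is at most $2e^{-\Lambda/2}$ by (1). ∎

## C Proof of Lemma 3.2

Fix the sequence and write $\phi_t=\phi(\mathbf x_t)$. We construct $Q$ by residual sampling, as in Bhaskara et al. (2019). In round $t$, let $\alpha_t$ be the squared distance from $\phi_t$ to the span of the vectors selected so far. Select $t$ with probability $p_t=\alpha_t/\mu\le1$.

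Since $\alpha_t^Q\le\alpha_t$,

$$\mathbb E\Big[\mu^{-1}\sum_t\alpha_t^Q\Big]\le\mathbb E\sum_tp_t=\mathbb E|Q|.$$

On the span of $\phi_1,\dots,\phi_T$, define

$$A_t=\mu I+\sum_{s\in Q,\ s\le t}\phi_s\phi_s^\top/p_s.$$

The operator $A_{t-1}$ acts as $\mu I$ on the orthogonal complement of the previously selected vectors. Thus $\langle\phi_t,A_{t-1}^{-1}\phi_t\rangle\ge\alpha_t/\mu=p_t$, and each selection at least doubles the determinant.

Moreover, $\mathbb EA_T\preceq\mu I+\sum_t\phi_t\phi_t^\top$. By the concavity and monotonicity of $\ln\det$,

$$\mathbb E|Q|\cdot\ln2\le\mathbb E\ln\det(A_T/\mu)\le\Gamma.$$

The quantity in the lemma therefore has expectation at most $2\Gamma/\ln2\le3\Gamma$, and some outcome $Q$ satisfies the bound. ∎

## D Proof of Lemma 3.3

We combine a martingale bound with a union bound, as is done for robust sampling by Ben-Eliezer and Yogev (2020).

**Bounding the weights.** Attach independent signs $\zeta_{t,1},\dots,\zeta_{t,\Lambda}$ to every round $t$. When the entry created in round $t$ belongs to $I$ for the $k$-th time, let its sign in Step 4 be $\sigma\zeta_{t,k}$, where $\sigma$ is the sign used in Step 6. By (1), $k\le\Lambda$. Each $\zeta_{t,k}$ is used at most once, so the law of the run is unchanged.

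The entry survives that call exactly when $\zeta_{t,k}=1$. Its weight therefore never exceeds $\omega_t=2^{r_t}$, where $r_t$ is the number of leading ones in $(\zeta_{t,k})_k$. The variable $\omega_t$ is independent of $(\mathbf x_1,\dots,\mathbf x_t,\omega_1,\dots,\omega_{t-1})$, and $\mathbb E\omega_t=1+\Lambda/2\le\Lambda$.

**A bound for all sets $Q$.** For fixed $Q$, let $Z_t^Q=\min\{1,\omega_t\alpha_t^Q/\mu\}$. Since $e^z\le1+2z$ on $[0,1]$, the conditional expectation of $e^{Z_t^Q}$ given the variables above is at most $\exp(2\Lambda\alpha_t^Q/\mu)$. Hence

$$\mathbb E\sum_{Q\subseteq[T]}T^{-|Q|}\exp\Big(\sum_tZ_t^Q-\frac{2\Lambda}\mu\sum_t\alpha_t^Q\Big)\le(1+1/T)^T\le e.$$

By Markov's inequality, with probability at least $1-e^{1-\Lambda}$, all sets $Q$ satisfy

$$\sum_tZ_t^Q\le\frac{2\Lambda}\mu\sum_t\alpha_t^Q+|Q|\ln T+\Lambda.\tag{6}$$

**The effective dimension of a buffer.** Take the set $Q$ given by Lemma 3.2 for the realized sequence. Let $\mathcal V$ be the span of all $\phi(\mathbf x_t)$ with $t\in Q$ or $Z_t^Q=1$.

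For any buffer, $C(C+\mu I)^{-1}$ is bounded above both by $I$ and by $C/\mu$. Use the first bound for its trace on $\mathcal V$ and the second for its trace on $\mathcal V^\perp$. This gives

$$\rho(S)\le\dim\mathcal V+\sum_{t:\,Z_t^Q<1}\frac{\omega_t\alpha_t^Q}\mu\le|Q|+\sum_tZ_t^Q.$$

By (6) and Lemma 3.2, the right-hand side is at most

$$2\Lambda\Big(|Q|+\mu^{-1}\sum_t\alpha_t^Q\Big)+\Lambda\le\Lambda(6\Gamma+1).\qquad∎$$

## E Proof of Theorem 3.4

Call a run of CH *successful* if the three claims of Lemma 3.1 hold. By (1), $(1+1/\Lambda)^{4\log_2T}\le2$. Thus, as long as all calls have been successful, every buffer for a block $\mathcal B$ satisfies

$$\mathcal E\le2\sum_{s\in\mathcal B}a_s^2,\qquad W\le2|\mathcal B|\le2T,\tag{7}$$

where the $a_s$ are the inserted coefficients. Lemma 3.1 then applies to the next call. A union bound over the first unsuccessful call shows that all calls succeed, except with probability $8Te^{-\Lambda/2}$. Assume this event and the event of Lemma 3.3.

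**Error.** A call on a block $\mathcal B$ has $\|h\|^2\le\mu\sum_{s\in\mathcal B}a_s^2/(8\Lambda^2)$. Each round belongs to the blocks of at most $\Lambda$ calls. Summing proves (3).

The vector in (4) equals $\sum_{k:\,t(k)\le t}\sigma_kh_k$. Apply Lemma A.1 with each of the values

$$V_j=\frac{2^j\mu M^2}{8\Lambda},\qquad j=0,\dots,\lceil\log_2T\rceil.$$

The total failure probability is at most $2\Lambda e^{-\Lambda}$. Given $t$, take the least $j$ with $2^jM^2\ge G_t$. Then $2^jM^2\le2(M^2+G_t)$, and the left-hand side of (3) is at most $V_j$. This proves (4).

**Space.** Let $\Delta=(2\Lambda(6\Gamma+1)+1)/\theta=O(\Lambda^4\Gamma)$. We claim that every completed buffer has at most $25\Delta$ entries. This holds at level $0$. If it holds for two buffers, then their concatenation has at most

$$(4/5)^4\cdot50\Delta+4\Delta\le25\Delta$$

entries after four calls of CH. The claim follows by induction.

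Intermediate buffers have at most $50\Delta$ entries, and there are $O(\Lambda)$ buffers at any time. Thus $O(\Lambda\Delta)=O(\Lambda^5\Gamma)$ instances are stored.

**Time.** By Lemma 3.1 and (7), a call on a block $\mathcal B$ takes $O(d\Delta|\mathcal B|\Lambda^5)$ time. The function $h$ has at most $|\mathcal B|$ terms, so updating the stored function values takes $O(d|\mathcal B|\Lambda\Delta)$ time. The block lengths of all calls sum to at most $T\Lambda$. The remaining work takes $O(d\Lambda\Delta)$ time per round. The total is $O(dT\Lambda^6\Delta)=O(dT\Lambda^{10}\Gamma)$.

Finally, $8Te^{-\Lambda/2}+e^{1-\Lambda}+2\Lambda e^{-\Lambda}\le\delta/2$. ∎

## F Proofs of Theorem 4.1 and Corollary 4.2

Assume the event of Theorem 3.4. The complexity bound follows from that theorem and (2).

Let $e_t=\sum_{k:\,t(k)=t}\sigma_kh_k$ and $\nabla_t=g_t\phi(\mathbf x_t)-e_t$, so that $u_{t+1}=u_t-\nabla_t$. Put $R=U\sqrt{\mu(M^2+G_T)}$. By convexity,

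$$\mathrm{Reg}(f)\le\underbrace{\sum_t\langle\nabla_t,f_t-f\rangle}_{\mathcal T_1}+\underbrace{\sum_t\langle e_t,f_t\rangle}_{\mathcal T_2}+\underbrace{U\Big\|\sum_te_t\Big\|}_{\mathcal T_3}.$$

**Analyzing $\mathcal T_1$.** Let

$$\Phi_\eta(u)=\max_{f\in\mathbb H}\Big\{\langle u,f\rangle-\frac{\|f\|^2}{2\eta}\Big\}.$$

This function is nondecreasing in $\eta$. Its gradient is the projection of $\eta u$ onto $\mathbb H$, which is $\eta$-Lipschitz in $u$. Since $\eta_{t+1}\le\eta_t$ and $f_t=\nabla\Phi_{\eta_t}(u_t)$,

$$\Phi_{\eta_{t+1}}(u_{t+1})\le\Phi_{\eta_t}(u_t)-\langle\nabla_t,f_t\rangle+\frac{\eta_t}2\|\nabla_t\|^2.$$

Sum over $t$, and use $\Phi_{\eta_1}(0)=0$ and $\Phi_{\eta_{T+1}}(u_{T+1})\ge\langle u_{T+1},f\rangle-U^2/(2\eta_{T+1})$. This gives

$$\mathcal T_1\le R+\frac12\sum_t\eta_t\|\nabla_t\|^2.$$

Each $e_t$ is a sum of at most $\Lambda$ terms. By (3),

$$D_t:=\sum_{s\le t}\|\nabla_s\|^2\le2G_t+\frac{\mu G_t}4\le4\mu(M^2+G_{t-1}).$$

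Hence $\eta_t\le U/\sqrt{D_t}$. The standard inequality $\sum_t\|\nabla_t\|^2/\sqrt{D_t}\le2\sqrt{D_T}$ now yields

$$\mathcal T_1\le R+U\sqrt{D_T}\le3R.$$

**Analyzing $\mathcal T_2$ and $\mathcal T_3$.** By (4), $\mathcal T_3\le R/\sqrt2$. Next,

$$\mathcal T_2=U\sum_k\sigma_k\langle h_k,f_{t(k)}/U\rangle.$$

The $k$-th inner product is determined before $\sigma_k$ is drawn, and its absolute value is at most $\|h_k\|$. The argument for (4), applied to these scalars, gives $\mathcal T_2\le R/\sqrt2$. Its additional failure probability is at most $2\Lambda e^{-\Lambda}\le\delta/2$.

None of these events depends on $f$. Therefore $\mathrm{Reg}(f)\le5R$ for all $f\in\mathbb H$, which proves Theorem 4.1.

**The square loss.** Let $\hat L$ be the cumulative loss of the learner. Then $G_T=4\hat L$ and $M=4U$. With $\beta=10U\sqrt\mu$, Theorem 4.1 reads

$$\hat L-L(f)\le\beta\sqrt{\hat L+4U^2}.$$

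Solving this quadratic inequality gives $\sqrt{\hat L+4U^2}\le\beta+\sqrt{L(f)+4U^2}$. Thus

$$\mathrm{Reg}(f)\le\beta^2+\beta\sqrt{L(f)}+2\beta U\le10U\sqrt{\mu L(f)}+120\mu U^2.\qquad∎$$

## G Proof of Theorem 4.4

The construction uses a block kernel matrix, as in Cesa-Bianchi et al. (2015). The first claim also uses the idea of presenting an instance that the learner has not stored (Dekel et al., 2008).

Let $N=24B$, $\varepsilon=N^{1-p}/5$ and $s=\sqrt{\varepsilon/N}$. Then $Ts^2=\mu_B$. On the instance space $[N]$, define

$$\kappa(i,j)=1-\varepsilon+\varepsilon\,\mathbb I\{i=j\}.$$

This kernel has the feature map $i\mapsto\sqrt{1-\varepsilon}\,\mathbf e_0+\sqrt\varepsilon\,\mathbf e_i$. For $\chi\in\{-1,1\}^N$, the unit vector $N^{-1/2}\sum_i\chi_i\mathbf e_i$ defines a function $f_\chi\in\mathbb H$ with $f_\chi(i)=\chi_is$.

Divide time into epochs of $N/4$ rounds. In all three constructions, no instance is repeated within an epoch. Each instance then occurs at most $\lceil4T/N\rceil\le5T/N$ times.

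The matrix $\mathbf K_T$ has rank at most $N$. It is the sum of a rank-one matrix and a positive semidefinite matrix of norm at most $5\varepsilon T/N=TN^{-p}$. Thus $\lambda_1\le T$, and $\lambda_i\le TN^{-p}\le Ti^{-p}$ for $2\le i\le N$, as required.

For the first two claims, fix a vector $\chi$ with $N/2$ entries of each sign.

**Stored instances.** In round $t$ the adversary draws a sign. It chooses an instance $\mathbf x_t$ with that value of $\chi$ which is neither stored nor already used in the current epoch. Such an instance exists because $N/4+B<N/2$. The label is

$$y_t=\chi_{\mathbf x_t}\big(s+\sqrt{L/T}\big)\in[-1,1],$$

so $L(f_\chi)=L$.

Every kernel value between $\mathbf x_t$ and a stored instance equals $1-\varepsilon$. The prediction is therefore independent of the sign of $y_t$, and

$$\mathbb E\,\mathrm{Reg}(f_\chi)\ge T\big(s+\sqrt{L/T}\big)^2-L=\mu_B+2\sqrt{\mu_BL}.$$

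**Kernel evaluations.** Draw $\mathbf x_t$ uniformly from the instances not yet used in the current epoch, and let $y_t=f_\chi(\mathbf x_t)$. Condition on the past instances and on the randomness of the learner. An evaluation between $\mathbf x_t$ and an earlier instance only tests whether the two are equal. Suppose that, when all such tests fail, the learner makes $k_t$ of them and then predicts $z$.

- If $k_t\le N/8$, at least $N/8$ unused and untested instances of each sign remain. The conditional expected loss is at least $\frac18\big((z-s)^2+(z+s)^2\big)\ge s^2/4$.
- If $k_t>N/8$, the first $N/8$ tests all fail with probability at least $5/6$. The conditional expected number of evaluations is at least $N/10$.

The budget therefore implies $\sum_t\mathbb P[k_t>N/8]\le10BT/N\le T/2$. Hence the expected regret is at least $Ts^2/8=\mu_B/8$.

**Memory.** Draw $\chi$ uniformly. Present $1,\dots,N$ cyclically, with the labels given by $f_\chi$, and fix the randomness of the learner.

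Consider one complete pass, and let $\Sigma$ be the state of the learner at its start. The prediction on instance $i$ is a function of $\Sigma,\chi_1,\dots,\chi_{i-1}$. Let $\pi_i$ be the conditional probability that $\chi_i=1$ given these variables.

The binary entropy satisfies $H_2(\pi)\le2\sqrt{\pi(1-\pi)}$. The conditional expected loss on instance $i$ is thus at least $4\pi_i(1-\pi_i)s^2\ge H_2(\pi_i)^2s^2$. By the chain rule,

$$\sum_i\mathbb EH_2(\pi_i)=H(\chi\mid\Sigma)\ge N-B.$$

By Jensen's inequality, the expected loss of the pass is at least $s^2(N-B)^2/N\ge Ns^2/2$. There are at least $T/(2N)$ complete passes, so the expected regret is at least $Ts^2/4=\mu_B/4$. Averaging over the learner's randomness, some fixed $\chi$ attains this bound. ∎
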